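# The Price of Explaining SSP Policy Spaces: Separation Numbers, Algorithms, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The solutions of a stochastic shortest path (SSP) problem can be explained by listing the minimal combinations of user-provided properties that no policy achieves. In classical planning, one traversal of the state space yields this entire list. For SSPs, existing methods solve one constrained problem after another. We ask how much of this work can be shared. For objectives with bounded values, the answer depends on one parameter of the property set, its *separation number* $\sigma_\varepsilon$. For stochastic policies and $k$ properties, all exclusions that hold with margin $\varepsilon$ can be found with an expected number of $O(k\,\sigma_{\varepsilon/2})$ linear programs. Conversely, under the Strong Exponential Time Hypothesis, any efficiently constructible separated family of $Q$ property subsets forces time $(nQ)^{1-o(1)}$ on large enough SSPs of size $n$, for deterministic and stochastic policies alike. Under this hypothesis, explanation can take essentially quadratic time where planning takes almost linear time. For reachability properties, stochastic policies and constant margin, we give an $n^{O(\log k)}$-time algorithm. Its exponent has optimal order under the Exponential Time Hypothesis, even when the explanation is small. Finally, we show unconditionally that local explanations of probability-one properties cannot be compiled into flat SSPs of polynomial size.

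## 1 Introduction

A user who states several wishes about a plan usually cannot have all of them. Eifler et al. (2020a) proposed to explain the plan space through the *minimal unsolvable subsets* (MUSes) of these wishes. In classical planning, a single search delivers all MUSes (Eifler et al. 2020b).

Steinmetz et al. (2024) carried the framework over to SSPs, where properties bound reachability probabilities and expected costs. They showed that testing *one* property subset is NEXP-complete for deterministic policies in factored tasks, against EXP-complete for stochastic ones. The cost of the explanation *as a whole* remained open. They observed that two classical devices break down: the single search, and the compilation of a local question into the task. Their experiments also suggested that determinism is not the main reason why explanations are expensive.

Related work does not settle this cost. Single threshold queries in multi-objective MDPs are well understood (Etessami et al. 2008; Delgrange et al. 2020). Pareto fronts are computed either by repeated scalar optimization (Forejt, Kwiatkowska, and Parker 2012) or by one search that propagates sets of vectors (Chen, Trevizan, and Thiébaux 2023). We know of no earlier limit on how much the latter can save. Hardness of enumeration is known for monotone formulas (Gurvich and Khachiyan 1999) and for minimal infeasible systems of linear inequalities (Khachiyan et al. 2008). Those results concern exact infeasibility, whereas a user may not care about a conflict that disappears when the thresholds move slightly.

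We therefore allow a **margin** $\varepsilon\ge0$, and introduce the **separation number** $\sigma_\varepsilon$ of a property set. Assuming bounded objectives, we prove the following.

- For stochastic policies, an expected $O(k\,\sigma_{\varepsilon/2})$ linear programs suffice to explain any SSP (Theorem 1).
- Under the Strong Exponential Time Hypothesis (SETH), the members of an efficiently constructible separated family cost essentially one pass each over a large enough SSP, whatever algorithm is used (Theorem 2). The two bounds thus match up to a factor of about two in the margin.
- Under SETH, factored tasks with $k$ soft goals and $2^{k+o(k)}$ states need time $4^{k-o(k)}$ for the exact explanation (Theorem 3). Classical tasks of this size need $2^{k+o(k)}$.
- For reachability properties, stochastic policies and constant margin, MUSes of logarithmic size suffice (Theorem 4). Under the Exponential Time Hypothesis (ETH), the resulting quasi-polynomial time is needed even when there are few MUSes (Theorem 5).
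- Compiling a local question about probability-one properties into a flat SSP can require stretched-exponential size (Theorem 6).

All lower bounds hold for both deterministic and stochastic policies. They expose a cost of explanation that is independent of determinism. The upper bounds are for stochastic policies only.

## 2 Background

$H$ denotes the binary entropy function. Inequalities between vectors are componentwise, and a scalar is subtracted from a vector componentwise.

### 2.1 SSPs and Policy Properties

An **SSP** has finitely many states and actions, an initial state, and goal states. Its **size** $n$ is its number of states and transitions. SSPs are given explicitly (**flat**) unless stated otherwise. We consider only **proper** policies, which terminate in a goal state with probability 1, and assume that one exists. A **deterministic** policy fixes one action, or termination, per state. A **stochastic** policy may randomize. An SSP has **horizon two** if every execution applies two actions.

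There are $d$ **objectives**, each with values in $[0,1]$. The value of a **reachability objective** is the probability of terminating in a given set of states. The value of a **cost objective** is $1-J$, where $J$ is an expected cost. We assume that costs are bounded, and scaled so that $J\le 1$ for all policies under consideration. We write $v(\pi)\in[0,1]^d$ for the value vector of $\pi$.

A **property** $(i,\alpha)$, with $\alpha\in(0,1]$, is satisfied by $\pi$ if $v_i(\pi)\ge\alpha$. The user provides a set $\Omega$ of $k$ properties, at least one per objective. By a **subset** we always mean a subset of $\Omega$ with at most one property per objective. The number of subsets is $L$, so $2^d\le L\le2^k$.

The **threshold vector** $t(\Phi)\in[0,1]^d$ lists the thresholds of a subset $\Phi$, with 0 for absent objectives. $\Psi$ is a **relaxation** of $\Phi$ if $t(\Psi)\le t(\Phi)$. $\Phi$ is **solvable** if $v(\pi)\ge t(\Phi)$ for some $\pi$. It is a **MUS** if it is unsolvable and all its other relaxations are solvable. The MUSes constitute the **global explanation**. The **local explanation** for $\Phi_0$ is defined in the same way, using only the policies that satisfy $\Phi_0$. All these notions are relative to a policy class.

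### 2.2 LP Calls

For stochastic polic, the achievable threshold vectors form a convex set, described by the occupation-measure linear program (Altman 1999). An **LP call** for $\Phi$ solves this program to obtain the **deficit**
$$\mathrm{def}(\Phi)=\min_\pi\max_i\big(t_i(\Phi)-v_i(\pi)\big).$$
The dual solution provides a probability distribution $w_\Phi$ over the objectives such that
$$w_\Phi\cdot v(\pi)\le w_\Phi\cdot t(\Phi)-\mathrm{def}(\Phi)\quad\text{for all }\pi.\tag{1}$$
We fix one answer per subset. Adding the constraints $\Phi_0$ to the program preserves convexity and (1). Hence our upper bounds also apply to local explanations.

### 2.3 Hypotheses

ETH states that 3-SAT on $\nu$ variables has no $2^{o(\nu)}$-time algorithm. SETH, combined with sparsification, states that for every $\eta>0$ there is a $c$ such that CNF-SAT with $\nu$ variables and $c\nu$ clauses has no $O(2^{(1-\eta)\nu})$-time algorithm (Impagliazzo and Paturi 2001; Impagliazzo, Paturi, and Zane 2001). We assume both for bounded-error randomized algorithms.

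SETH has the following consequence (Williams 2005). For every integer $\gamma\ge1$ and every $\eta>0$, there is a $c$ such that no $O(2^{(1+\gamma-\eta)j})$-time algorithm decides whether two lists of $2^j$ and $2^{\gamma j}$ vectors in $\{0,1\}^{cj}$ contain an orthogonal pair, one vector from each list.

## 3 Explanations with a Margin

### 3.1 The Separation Number

**Definition 1** ($\varepsilon$-explanation). A subset $\Phi$ is **$\varepsilon$-solvable** if $v(\pi)\ge t(\Phi)-\varepsilon$ for some $\pi$. An **$\varepsilon$-explanation** is a list of unsolvable subsets that contains a relaxation of every subset that is not $\varepsilon$-solvable.

Thus every reported conflict is real, and every conflict exceeding the margin is accounted for. The list of all MUSes is an $\varepsilon$-explanation for every $\varepsilon\ge0$. Lower bounds with a margin therefore apply to the exact problem too.

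**Definition 2** (Separation number). A family $\mathcal F$ of subsets is **$\varepsilon$-separated** if for no $\Phi\in\mathcal F$ there is a convex combination $c$ of the vectors $t(\Psi)$, $\Psi\in\mathcal F\setminus\{\Phi\}$, with $c\ge t(\Phi)-\varepsilon$. The **separation number** $\sigma_\varepsilon$ of $\Omega$ is the largest size of such a family.

The separation number depends on the thresholds only, and not on the SSP. By the minimax theorem, $\mathcal F$ is $\varepsilon$-separated iff each $\Phi\in\mathcal F$ has a distribution $w$ over the objectives with
$$w\cdot t(\Psi)<w\cdot t(\Phi)-\varepsilon\quad\text{for all }\Psi\in\mathcal F\setminus\{\Phi\}.\tag{2}$$

### 3.2 Computing an Explanation

Algorithm 1 makes LP calls for random subsets, and uses the answers to settle others. Let $R$ be a sample of subsets.

- $R$ **refutes** $\Phi$ if some $\Psi\in R$ has $\mathrm{def}(\Psi)>\varepsilon/2$ and $w_\Psi\cdot t(\Phi)\ge w_\Psi\cdot t(\Psi)-\varepsilon/2$.
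- $R$ **excuses** $\Phi$ if some convex combination of the vectors $t(\Psi)$, over $\Psi\in R$ with $\mathrm{def}(\Psi)\le\varepsilon/2$, is at least $t(\Phi)-\varepsilon/2$.

In either case, $R$ **settles** $\Phi$.

---
**Algorithm 1:** Computing an $\varepsilon$-explanation for stochastic policies.

```
1: Open ← all subsets;  Refuted ← ∅;  s ← 1
2: while Open ≠ ∅ do
3:    R ← s independent uniform draws from Open
4:    make an LP call for each member of R
5:    move all subsets refuted by R from Open to Refuted
6:    delete all subsets excused by R from Open
7:    if lines 5–6 at least halved |Open| then s ← 1 else s ← 2s
8: return the relaxation-minimal members of Refuted
```
---

The analysis follows the inference-dimension argument of Kane et al. (2017). What is specific here is that the separation number bounds that dimension.

**Theorem 1.** *For stochastic policies and every $\varepsilon\ge0$, Algorithm 1 returns an $\varepsilon$-explanation. Its expected number of LP calls is $O(\sigma_{\varepsilon/2}\log L)$.*

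*Proof.* Suppose $\Psi$ refutes $\Phi$. By (1), every policy has
$$w_\Psi\cdot v(\pi)<w_\Psi\cdot t(\Psi)-\varepsilon/2\le w_\Psi\cdot t(\Phi),$$
so $\Phi$ is unsolvable. If $\Phi$ is excused, then by convexity it is $\varepsilon$-solvable. Every subset settles itself, so the loop terminates. The output is therefore correct.

Write $\sigma=\sigma_{\varepsilon/2}$. Among any $s+1$ draws, call a draw *isolated* if the other $s$ do not settle it. Isolated draws are distinct. Those with deficit at most $\varepsilon/2$ form an $\varepsilon/2$-separated family, by Definition 2. Those with larger deficit also form one, because their weights $w_\Psi$ satisfy (2) with margin $\varepsilon/2$. So at most $2\sigma$ draws are isolated.

By symmetry, the last of $s+1$ independent draws is isolated with probability at most $2\sigma/(s+1)$. This is the expected fraction of *Open* that survives an iteration with sample size $s$. If $s\ge16\sigma$, Markov's inequality shows that the iteration fails to halve *Open* with probability at most $1/4$.

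Consider the iterations up to the next halving. Those with $s<16\sigma$ make fewer than $32\sigma$ calls in total. The remaining ones make at most $\sum_{i\ge0}32\sigma\,2^i4^{-i}=64\sigma$ calls in expectation. There are at most $\log_2L+1$ halvings. ∎

Lines 5 and 6 do not access the SSP. They take time $sL$ times a polynomial in $d$ and the bit lengths involved.

### 3.3 Two Regimes

We evaluate $\sigma_\varepsilon$ in two typical situations: many soft goals, and few objectives with many thresholds. For the second, let $\Omega^{d,m}$ give each of $d\ge2$ objectives all thresholds in $(0,1]$ that are multiples of $1/((d-1)m^2)$.

**Proposition 1.** *Let $0<\varepsilon<1/4$.*

*(a) Every set of $k$ properties has $\sigma_\varepsilon\le2^{0.82k}+2^k\varepsilon^{\lfloor\varepsilon k/8\rfloor}$. If the properties have distinct objectives and threshold 1, then $\sigma_\varepsilon\ge2^{(1-H(2\varepsilon))k}/(k+1)$.*

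*(b) Every property set on $d\ge2$ objectives has $\sigma_\varepsilon=O_d(\varepsilon^{-(d-1)/2})$. For $\varepsilon=1/(4(d-1)m^2)$, the set $\Omega^{d,m}$ has $\sigma_\varepsilon\ge(m+1)^{d-1}$.*

*Proof.* (a) Let $\mathcal F$ be $\varepsilon$-separated. At most $2^{H(1/4)k}\le2^{0.82k}$ of its members have fewer than $k/4$ properties. Let $\Phi$ be any other member, with weights $w$ as in (2).

At least $|\Phi|/2\ge k/8$ properties of $\Phi$ have weight at most $2/|\Phi|\le8/k$. Deleting any $\beta=\lfloor\varepsilon k/8\rfloor$ of these removes weight at most $\varepsilon$. By (2), the resulting set is contained in no other member of $\mathcal F$. There are at least $\binom{\lceil k/8\rceil}{\beta}\ge\varepsilon^{-\beta}$ such sets for each $\Phi$, and only $2^k$ sets altogether. This gives the upper bound.

For the lower bound, the Gilbert–Varshamov bound gives $2^{(1-H(2\varepsilon))k}$ words in $\{0,1\}^k$ with pairwise distance above $2\varepsilon k$. Keep the largest class of equal Hamming weight, and read its words as subsets. Each misses more than $\varepsilon k$ elements of each other one. Uniform weights on $\Phi$ then satisfy (2).

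(b) Let $t,t'$ be the threshold vectors of two members of a separated family, with weights $w,w'$. Adding the two inequalities (2) gives $(w-w')\cdot(t-t')>2\varepsilon$. Let $P$ be the orthogonal projection onto the hyperplane of vectors with coordinate sum zero. This hyperplane contains $w-w'$, so
$$\|P(t+w)-P(t'+w')\|^2\ge4\,(w-w')\cdot(t-t')>8\varepsilon.$$
The points $P(t+w)$ lie in a $(d-1)$-dimensional ball of radius $\sqrt d+1$. Comparing volumes gives the upper bound. (This is the idea behind Dudley's (1974) approximation of convex bodies.)

For the lower bound, take the threshold vectors
$$t_a=\Big(\frac am,\ 1-\frac{\|a\|^2}{(d-1)m^2}\Big),\qquad a\in\{0,\dots,m\}^{d-1}.$$
The vector $\omega_a=\big(2a/((d-1)m),\,1\big)$ has coordinate sum at most 3, and
$$\omega_a\cdot(t_a-t_{a'})=\frac{\|a-a'\|^2}{(d-1)m^2}.$$
Normalizing $\omega_a$ gives (2). ∎

For $k$ soft goals with threshold 1, fixed small $\varepsilon$ and large $k$, we thus have $\log_2\sigma_\varepsilon=(1-\Theta(\varepsilon\log\frac1\varepsilon))k$. A constant margin reduces the exponent, but only slightly.

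## 4 Separated Subsets Cannot Share a Search

Theorem 1 counts LP calls, each of which processes the whole SSP. We now show that, in the worst case, no algorithm avoids this repetition.

### 4.1 Background: Testing Orthogonality

We use a protocol of Aaronson and Wigderson (2009), which Abboud, Rubinstein, and Williams (2017) brought to fine-grained complexity.

Let $b\ge3$, and let $p$ be a prime with $b^2<p\le2b^2$. For a matrix $u\in\{0,1\}^{b\times b}$, let $E_u(z)\in\mathbb F_p[z]^b$ be the vector of polynomials of degree below $b$ such that $E_u(i)$ is the $i$-th row of $u$, for $i=1,\dots,b$. For two such matrices, put
$$G_{u,y}(z)=E_u(z)\cdot E_y(z).$$
This polynomial has degree at most $2b-2$. Its value at $i$ counts the common ones in row $i$, and this count is less than $p$.

Call a polynomial **admissible** if it has degree at most $2b-2$ and vanishes on $1,\dots,b$. Then $u$ and $y$ are orthogonal iff $G_{u,y}$ is admissible. If they are not orthogonal, every admissible $g$ agrees with $G_{u,y}$ on less than a $2/b$ fraction of $\mathbb F_p$.

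### 4.2 The Reduction

**Lemma 1.** *Let $\Phi_1,\dots,\Phi_Q$, with $Q\ge2$, be $\varepsilon$-separated. Let $u_1,\dots,u_Q$ and $y_1,\dots,y_M$ be in $\{0,1\}^{b\times b}$. There is an SSP of horizon two and size at most $(M+Q)\,d\,2^{O(b\log b)}$ such that, for every $x\in\{1,\dots,Q\}$:*

*(i) if $u_x$ is orthogonal to some $y_j$, then a deterministic policy satisfies $\Phi_x$;*

*(ii) otherwise, $\Phi_x$ is not $(1-2/b)\varepsilon$-solvable, even by stochastic policies.*

*Proof.* Any $t\in[0,1]^d$ can be *realized* by a single action with at most $d+1$ outcomes, all of them goal states. Draw $\theta$ uniformly from $(0,1]$, and let the outcome belong to the target of reachability objective $i$ iff $\theta\le t_i$. For a cost objective $i$, let the action cost $1-t_i$.

The initial state has a zero-cost action for each pair $(j,g)$ with $g$ admissible. This action draws $z\in\mathbb F_p$ uniformly, and leads to the state
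$$\big(z,\ E_{y_j}(z),\ g(z)\big).$$
There are at most $p^{b+2}$ such states. Crucially, they do not record $j$. In a state $(z,e,a)$, the applicable actions are:

- one action realizing the zero vector;
- for each $x$ with $E_{u_x}(z)\cdot e=a$, an action $x$ realizing $t(\Phi_x)$.

There are $p^{b-1}$ admissible polynomials, so the size bound holds.

For (i), choose $j$ and $g=G_{u_x,y_j}$. Action $x$ is then applicable in every state reached, and choosing it yields exactly $t(\Phi_x)$.

For (ii), whichever initial action is chosen, action $x$ is applicable afterwards with probability below $2/b$. Since $Q\ge2$, the zero vector is at most some $t(\Phi_{x'})$ with $x'\ne x$. Hence every policy has
$$v(\pi)\le\rho\,t(\Phi_x)+(1-\rho)\,c,$$
where $\rho<2/b$ and $c$ is a convex combination of the other threshold vectors. By separation, $c_i<t_i(\Phi_x)-\varepsilon$ for some $i$. Therefore $v_i(\pi)<t_i(\Phi_x)-(1-2/b)\varepsilon$. ∎

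**Theorem 2.** *Assume SETH, and fix an integer $\gamma\ge1$ and $\eta\in(0,1)$. For all large $j$, let $\Omega_j$ be a property set with at most $2^{\gamma j}$ subsets and thresholds of $\mathrm{poly}(j)$ bits. Let $\mathcal F_j$ be an $\varepsilon_j$-separated family of $2^j$ of its subsets. Suppose both can be constructed in time $2^{\gamma j+o(j)}$.*

*Then no algorithm computes $(1-\eta)\varepsilon_j$-explanations for $\Omega_j$, on all horizon-two SSPs of size $n\ge2^{\gamma j}$, in time $O\big((n\,|\mathcal F_j|)^{1-\eta}\big)$. This holds for deterministic and for stochastic policies.*

*Proof.* Take lists of $Q=2^j$ and $M=2^{\gamma j}$ vectors of dimension $cj$. Pad the vectors with zeros to $b\times b$ matrices, where $b=\lceil\sqrt{cj}\rceil$. Since $d\le\gamma j$, Lemma 1 gives an SSP with $2^{\gamma j}\le n\le2^{\gamma j+o(j)}$, which can be built in time $2^{\gamma j+o(j)}$. For large $j$ we have $2/b\le\eta$.

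Compute the explanation. By (i) and (ii), it contains a relaxation of $\Phi_x$ iff $u_x$ has no orthogonal partner. To read off all these answers, mark the listed subsets and propagate the marks upwards through the relaxation order. Apart from reading the list, this takes time $2^{\gamma j+o(j)}$.

The total time is $2^{(1+\gamma)(1-\eta)j+o(j)}+2^{\gamma j+o(j)}$. For every $c$, this contradicts the consequence of SETH in Section 2.3. ∎

On these instances, Algorithm 1 is close to optimal. The achievable value vectors form a polytope whose dimension and vertex bit lengths are $\mathrm{poly}(j)$. One backward pass optimizes a linear function over it. By the equivalence of optimization and separation (Grötschel, Lovász, and Schrijver 1988), an LP call therefore takes time $n^{1+o(1)}$. As $L\le n$, Algorithm 1 runs in expected time $n^{1+o(1)}\sigma_{\varepsilon/2}$.

**Corollary 1.** *Assume SETH, and fix $d\ge2$ and $\eta>0$. No algorithm computes $\varepsilon$-explanations for $d$ objectives in time $O\big((n\,\varepsilon^{-(d-1)/2})^{1-\eta}\big)$, even when $n\ge L$. For stochastic policies, an expected $O_d(\varepsilon^{-(d-1)/2}\log L)$ LP calls suffice.*

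*Proof.* We may assume $\eta\le1/2$. Apply Theorem 2 with $\gamma=5$ to $\Omega^{d,m}$, where $m$ is least with $(m+1)^{d-1}\ge2^j$, and use the family from Proposition 1(b). The upper bound combines Theorem 1 with Proposition 1(b). ∎

The lower bound covers every method, including one that first computes a Pareto front. Already with two objectives, the gain over separate calls can be at most subpolynomial in the worst case.

### 4.3 Factored Tasks

A **factored task** describes its states by variables, and its actions by conjunctive preconditions and effects. Suppose it has $k+o(k)$ Boolean variables, and the properties are $k$ soft goal facts. If the task is classical, one traversal followed by a sweep over the subsets finds all MUSes in time $2^{k+o(k)}$. A single probabilistic action can double this exponent.

**Theorem 3.** *Assume SETH, and fix $0\le\varepsilon<1/6$ and $\eta>0$. Consider factored tasks of size $\mathrm{poly}(k)$ with at most $k+k^{2/3}$ Boolean variables and one probabilistic action. Let there be $k$ properties, each demanding one fact with probability 1. For neither policy class can $\varepsilon$-explanations be computed in time*
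$$O\big(2^{(2-H(3\varepsilon)-\eta)k}\big).$$

*Proof.* Let $a=\lfloor(1-H(3\varepsilon))k\rfloor$. There is a linear code $C\subseteq\{0,1\}^k$ of dimension $a$ and distance above $3\varepsilon k$. Varshamov's greedy construction finds one in time $2^k\mathrm{poly}(k)$. Choose $a$ coordinates on which the codewords take all $2^a$ values.

Take a CNF with $a+k$ variables and $O(k)$ clauses. A codeword $x$ assigns the first $a$ variables through the chosen coordinates. A word $y\in\{0,1\}^k$ assigns the other $k$. Let $u_x$ and $u'_y$ mark the clauses that $x$ and $y$, respectively, leave unsatisfied, padded to $b\times b$ matrices with $b=\Theta(\sqrt k)$. The CNF is satisfiable iff some $u_x$ is orthogonal to some $u'_y$.

Treat each Hamming weight $\ell$ separately. If at most one codeword has weight $\ell$, check it by brute force. Otherwise, the codewords of weight $\ell$ form a $\frac32\varepsilon$-separated family, as in Proposition 1(a). We implement the SSP of Lemma 1 for this family, using $k$ main variables that also serve as the soft goals. The task goes through four phases.

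1. The policy writes $y$ into the main variables, and an admissible $g$ into auxiliary variables.
2. The probabilistic action draws $z\in\mathbb F_p$. The task computes and stores $E_{u'_y}(z)$ and $g(z)$.
3. The policy overwrites the main variables with a word $x$.
4. The task checks that $x\in C$, that $x$ has weight $\ell$, and that $E_{u_x}(z)\cdot E_{u'_y}(z)=g(z)$, using the stored values. If a check fails, it clears the main variables. It then sets the goal fact.

The computations need $O(\sqrt k\log k)$ bits of work space. They are expressed by polynomially many deterministic actions, through the standard simulation of a space-bounded Turing machine (Bylander 1994).

The proof of Lemma 1 applies unchanged. For $b\ge6$ we have $(1-2/b)\frac32\varepsilon\ge\varepsilon$. Hence an $\varepsilon$-explanation reveals which $u_x$ have an orthogonal partner. Running the supposed algorithm on at most $k+1$ tasks decides the CNF in time $2^{a+k-\eta k}\mathrm{poly}(k)+2^k\mathrm{poly}(k)$. This contradicts SETH. ∎

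These tasks are acyclic, and the vertices of their value polytopes have denominator $p$. As above, an LP call takes time $2^{k+o(k)}$. For stochastic policies, Theorem 1 and Proposition 1(a) then give a matching upper bound. Under SETH, the exponent of explanation on these tasks is exactly 2 without a margin, and $2-\Theta(\varepsilon\log\frac1\varepsilon)$ with a small margin $\varepsilon$. The exponent of planning is at most 1.

## 5 Many Properties, Short Exclusions

When $k$ is much larger than $\log n$, a small SSP cannot tell all separated subsets apart, and a better bound becomes possible. In this section, all properties in $\Omega$ are reachability properties.

### 5.1 A Quasi-Polynomial Algorithm

The following bound applies the sparse-strategy argument of Althöfer (1994) and Lipton and Young (1994) to the dual weights.

**Theorem 4.** *Consider stochastic policies, reachability properties, and an SSP with $N$ goal states. Let $\varepsilon>0$ and $r=\lfloor2\varepsilon^{-2}\ln N\rfloor+1$. The MUSes with at most $r$ properties form an $\varepsilon$-explanation. They can be found with at most $(k+1)^r$ LP calls.*

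*Proof.* Let $\mathrm{def}(\Phi)>\varepsilon$, and write $t=t(\Phi)$ and $w=w_\Phi$. For a goal state $s$, let $f_i(s)=t_i-1$ if $s$ is in the target of objective $i$, and $f_i(s)=t_i$ otherwise.

Draw objectives $i_1,\dots,i_r$ independently from $w$. By Hoeffding's inequality, for each $s$ the inequality
$$\frac1r\sum_{l=1}^r f_{i_l}(s)>\sum_iw_if_i(s)-\varepsilon$$
fails with probability at most $e^{-r\varepsilon^2/2}<1/N$. So some draw satisfies it for all $s$.

Average this inequality over the terminal distribution of any policy $\pi$. By (1), we obtain $\frac1r\sum_l(t_{i_l}-v_{i_l}(\pi))>0$. The properties of $\Phi$ on the drawn objectives are thus unsolvable, and they have a relaxation that is a MUS. Testing all subsets with at most $r$ properties identifies all such MUSes. ∎

For constant $\varepsilon$, the running time is $n^{O(\log k)}$. Randomization is essential to this argument. Suppose a single decision selects one of $k$ goal states, and the $i$-th state violates only the $i$-th of $k$ probability-one properties. For deterministic policies, the only MUS then has size $k$, and it is not $\varepsilon$-solvable for any $\varepsilon<1$.

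### 5.2 A Matching Lower Bound

An explanation may itself be quasi-polynomially long. One might therefore hope for an algorithm that is fast whenever there are few MUSes. The next theorem rules this out.

**Theorem 5.** *Assume ETH. For neither policy class can $\frac1{20}$-explanations for reachability properties be computed in time $(n+k+\mu)^{o(\log k)}$, where $\mu$ is the number of MUSes. This holds already for horizon two.*

*Proof.* Let $r$ be a multiple of 12, and put $e=r/12$, $h=r/3$, $q=101$, and $\mathbb F=\mathbb F_q$.

A Hamming ball of radius $r/2$ in $\mathbb F^r$ has at most $2^rq^{r/2}<q^{2r/3}$ elements. So the greedy construction finds, in time $2^{O(r)}$, a linear code $C\subseteq\mathbb F^r$ of dimension $h$ and distance above $r/2=6e$. Permute the coordinates so that the codewords take all values on the first $h$ of them.

Take a 3-CNF with $hr=r^2/3$ variables, arranged in $h$ rows of length $r$. A row vector in $\mathbb F^r$ assigns truth values to one row of variables, with nonzero meaning true.

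**The SSP.** An initial action names a clause, together with a vector $A_i\in\mathbb F^r$ for each of the at most three rows $i$ that the clause involves. These vectors must falsify the clause. The action draws $z\in\mathbb F^r$ uniformly.

The second action selects a word $c\in\mathbb F^r$ and leads to the goal state $(z,c)$. A word $c$ is **allowed** if one of the following holds:

- $c$ has distance more than $e$ from $C$; or
- the unique codeword within distance $e$ of $c$ has entry $A_i\cdot z$ at each named row $i$.

Some codeword is always allowed.

For each $i\in\{1,\dots,r\}$ and $a\in\mathbb F^r$, the property $\phi_{i,a}$ demands that $c_i=a\cdot z$ with probability at least $\alpha=1-1/q$. Both $n$ and $k$ are $2^{\Theta(r)}$.

Call $\{\phi_{i,a},\phi_{i,a'}\}$ with $a\ne a'$ a **trivial pair**. Its two events hold together only if $(a-a')\cdot z=0$. Their probabilities thus sum to at most $1+1/q<2\alpha$, so trivial pairs are unsolvable. Every set without a trivial pair is contained in
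$$\Phi_X=\{\phi_{i,X_i}\mid 1\le i\le r\}$$
for some matrix $X\in\mathbb F^{r\times r}$ with rows $X_i$.

**If the CNF is unsatisfiable, every $\Phi_X$ is solvable by a deterministic policy.** The policy selects $c=Xz$ whenever this word is allowed. It suffices to find an initial action after which $Xz$ is allowed with probability at least $\alpha$. We use a case distinction in the style of Rothblum, Vadhan, and Wigderson (2013).

*Case 1: some $Xz_0$ has distance more than $2e$ from $C$.* Each line $z+\mathbb Fz_0$ then contains at most one point whose image under $X$ is within distance $e$ of $C$. Indeed, subtracting two such images would put a nonzero multiple of $Xz_0$ within distance $2e$ of $C$. So after any initial action, $Xz$ is allowed with probability at least $1-1/q$.

*Case 2: every $Xz$ is within distance $2e$ of a codeword $D(z)$.* This codeword is unique. The codeword $D(z)+D(z')-D(z+z')$ has weight at most $6e$, so it is zero. As $\mathbb F$ is a prime field, $D$ is linear, say $D(z)=Yz$. The first $h$ rows of $Y$ define an assignment, which falsifies some clause. Name this clause, with $A_i=Y_i$. Then $Xz$ is always allowed.

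In the unsatisfiable case, the MUSes are therefore exactly the trivial pairs, and $\mu\le k^2$.

**If the CNF is satisfiable, some $\Phi_Y$ is not $\frac1{20}$-solvable, even by stochastic policies.** Let $Y$ have all its columns in $C$, with its first $h$ rows encoding a satisfying assignment. Every initial action names a row $i$ with $A_i\ne Y_i$. With probability $1-1/q$, we then have $A_i\cdot z\ne(Yz)_i$. In that event, every allowed word differs from the codeword $Yz$ in more than $e$ positions.

So under every policy, the expected fraction of positions with $c_i\ne Y_i\cdot z$ is at least $(1-1/q)/12>0.08$. Some property of $\Phi_Y$ thus has value below $0.92$, which is less than $\alpha-\frac1{20}$.

**Conclusion.** A $\frac1{20}$-explanation contains a set without a trivial pair iff the CNF is satisfiable. In the unsatisfiable case, the supposed algorithm halts within $2^{o(r^2)}$ steps. Fix any $\delta>0$, run the algorithm for $2^{\delta r^2}$ steps, and answer "satisfiable" if it has not halted. For large $r$, this decides 3-SAT on $r^2/3$ variables in time $2^{\delta r^2+O(r)}$. As $\delta$ is arbitrary, this contradicts ETH. ∎

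## 6 Local Explanations Cannot Be Compiled Away

In classical planning, the local explanation for $\Phi_0$ is the global explanation of the task with $\Phi_0$ added to its goal. We show that no comparably small transformation exists for flat SSPs, provided probability-one properties are to remain probability-one properties.

We use the following result of Çavalar et al. (2025). Monotone Boolean circuits deciding whether a subgraph of $K_{m,m}$ has a perfect matching need size $2^{m^{\Omega(1)}}$.

**Theorem 6.** *For every $m$, there are an SSP of size $O(m^2)$, a set $\Phi_0$ of $m$ reachability properties, and $m^2$ further reachability properties with threshold 1, such that the following holds for either policy class. Suppose another flat SSP, with $m^2$ corresponding reachability properties of threshold 1, has a global explanation equal to the local explanation for $\Phi_0$. Then it has size $2^{m^{\Omega(1)}}$.*

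*Proof.* The SSP draws $i\in\{1,\dots,m\}$ uniformly, lets the policy choose $j\in\{1,\dots,m\}$, and terminates in $(i,j)$. The set $\Phi_0$ demands that each column $j$ is reached with probability at least $1/m$. The property $\psi_{ij}$ demands that the final state differs from $(i,j)$ with probability 1.

A policy satisfies $\Phi_0$ iff its matrix of action probabilities is doubly stochastic. By Birkhoff's theorem, $\Phi_0\cup\Psi$ is solvable iff the graph with edges $\{(i,j)\mid\psi_{ij}\notin\Psi\}$ has a perfect matching. This holds for both policy classes.

Now take an SSP of size $n'$ as in the statement, and let $x_{ij}$ be true iff $\psi_{ij}\notin\Psi$. Call a goal state *permitted* if it lies in the targets of all properties in $\Psi$. This condition is a conjunction of variables $x_{ij}$. The set $\Psi$ is solvable iff some policy reaches a permitted goal state with probability 1.

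The states from which this is possible form the nested fixed point
$$\nu Z.\ \mu Y.\ \{\text{permitted goal states}\}\cup\{s\mid\text{some action of }s\text{ has all outcomes in }Z\text{ and some outcome in }Y\},$$
where $\nu$ and $\mu$ denote the greatest and least fixed points. Deterministic policies suffice for this (de Alfaro 1997). Each fixed point stabilizes within $n'$ iterations, and all operations are monotone. Unrolling them gives a monotone circuit for perfect matching of size $\mathrm{poly}(n',m)$. The cited bound completes the proof. ∎

## 7 Conclusion

Explaining an SSP has a cost that comes from the number of different questions it answers, and this cost is present with or without the restriction to deterministic policies. For stochastic policies and bounded objectives, the separation number bounds how many linear programs are needed. Under SETH, it also bounds from below how often a large state space must in effect be processed, provided a large separated family can be constructed efficiently. A margin helps in two ways: it lowers the separation number, and for reachability properties it confines the explanation to MUSes of logarithmic size.

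Three matters remain open. Our general upper and lower bounds differ by a factor of about two in the margin. Our algorithms rely on convexity, so deterministic policies may be more expensive still. Finally, our results concern the worst case, and we have not evaluated Algorithm 1 on planning benchmarks.
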